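# Oriented Matroids as Convex Neural Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covectors of an oriented matroid on $E$ are subsets of $\pm E$, so they form a combinatorial neural code. We ask what the covector axioms describe when elimination is replaced by the requirement that this code be convex. We show that they describe exactly the oriented matroids representable over $\mathbb R$, with no assumption on rank, uniformity, or the dimension of the realization. Good covers in place of convex open sets give all oriented matroids.

The main step is a rigidity theorem. If $\mathcal M$ is simple and none of its connected components is a circuit, then in every open convex realization of its covectors, any hyperplanes separating the opposite sets form a representation of $\mathcal M$. As a consequence, there is a polytope convex code on 18 neurons with no realization by rational polytopes in any dimension. For complexes of oriented matroids, convexity and realizability agree when the maximal faces satisfy the same hypotheses as $\mathcal M$, but not in general.

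**Contents.** 1. Introduction · 2. Background · 3. Elimination and good covers · 4. Rigidity of convex realizations · 5. Representability, fields, and complexity · 6. Complexes of oriented matroids · 7. Open questions

## 1. Introduction

When each neuron in a population fires on its own region of a stimulus space, the sets of neurons that fire together form a *combinatorial neural code*. For place cells in the hippocampus these regions are roughly convex. This has led to the study of *convex* codes, those produced by convex open sets in some $\mathbb R^d$ [CIVY]. The nerve lemma gives necessary conditions for convexity [GI, C+]. These conditions hold for all codes of good covers, and they are not sufficient [LSW].

Kunin, Lienkaemper, and Rosen [KLR] compared convexity of codes with representability of oriented matroids. They attached to an oriented matroid $\mathcal M$ the code $\mathsf L^+\mathcal M$ of positive parts of its covectors. They proved that the codes realizable by interiors of polytopes are the minors, in the sense of Jeffs [J], of the codes $\mathsf L^+\mathcal M$ with $\mathcal M$ representable.

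Convexity of $\mathsf L^+\mathcal M$ does not itself detect representability. If $\mathcal M$ is acyclic, this code has a single maximal codeword, and so it is convex [CGIK, Theorem 1.2]. For uniform $\mathcal M$ of rank three, [KLR, Section 4.2] uses order-forcing [JLY] to build an auxiliary code, on quadratically many neurons, which is convex exactly when $\mathcal M$ is representable.

In the notation of [KLR], however, an oriented matroid already *is* a code. Its covectors are subsets of $\pm E$, subject to four axioms. The first three, (V1)–(V3), say that the code contains $\varnothing$ and is closed under negation and composition. The fourth, elimination, imitates the passage along a line segment from one side of a hyperplane to the other. We therefore ask:

*Which codes do we obtain if we keep (V1)–(V3) and replace elimination by convexity?*

Opposite sets in a convex realization may be curved and separated by a gap, and the dimension may far exceed the rank. Nevertheless, we obtain only the codes of hyperplane arrangements.

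**Theorem 1.** *Let $\mathscr C\subseteq 2^{\pm E}$ be a family of signed sets satisfying (V1)–(V3).*

*(a) $\mathscr C$ is a good cover code if and only if it is the set of covectors of an oriented matroid.*

*(b) $\mathscr C$ is convex if and only if it is the set of covectors of a representable oriented matroid. Its minimal embedding dimension is then the rank.*

*(c) $\mathscr C$ is closed convex if and only if it is the set of covectors of an oriented matroid whose circuits have at most two elements.*

The closest earlier statement is Theorem 4 of the first arXiv version of [KLR], which asserts that a *uniform* oriented matroid is representable if and only if its covectors form a convex code. That assertion is absent from the published version, which has the rank three result instead. We know of no published proof of it and do not use it. Part (c) extends an example of Cruz, Giusti, Itskov, and Kronholm [CGIK, Lemma 2.9], whose code is the set of covectors of a three-element circuit. In a different setting, where convex sets replace the points of a configuration, Bracho and Strausz [BS] characterize the representable uniform oriented matroids by the least dimension of a realization.

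Part (b) comes from a stronger fact: apart from one exception, every convex realization displays a representation.

**Theorem 2.** *Let $\mathcal M$ be a simple oriented matroid, none of whose connected components is a circuit. Take any realization of its covectors by convex open sets $U_e,U_{\bar e}$, in any dimension, and for each $e$ take any hyperplane separating $U_e$ from $U_{\bar e}$. Then these hyperplanes have a common point and form a representation of $\mathcal M$.*

The exception is necessary. For every simple representable oriented matroid with a circuit as a component, the conclusion fails for some realization (Example 4.4). Since circuits are representable over $\mathbb Q$, convex realizations still determine fields of definition.

**Theorem 3.** *Let $K$ be a subfield of $\mathbb R$. The covectors of an oriented matroid $\mathcal M$ can be realized by interiors of polytopes with vertices in $K^d$, for some $d$, if and only if $\mathcal M$ is representable over $K$. In particular, some polytope convex code on 18 neurons has no realization by rational polytopes in any dimension.*

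Finally, we consider the complexes of oriented matroids (COMs) of Bandelt, Chepoi, and Knauer [BCK], which abstract hyperplane arrangements restricted to a convex open set. Here the exception in Theorem 2 changes the answer.

**Theorem 4.** *A COM whose maximal faces are simple and have no circuit as a connected component is a convex code if and only if it is realizable. On the other hand, there is a COM on ten elements, with simple faces, which is convex in the plane but is not realizable in any dimension.*

Section 2 fixes notation. Section 3 derives elimination from the nerve lemma. We prove Theorem 2 in Section 4 and complete the proofs of Theorems 1 and 3 in Section 5. Section 6 treats COMs, and Section 7 lists some questions.

## 2. Background

We follow the notation of [KLR]. Our references are [BLSWZ] for oriented matroids and [O] for matroids.

### 2.1. Oriented matroids

Let $E$ be a finite set and $\pm E=E\sqcup\{\bar e: e\in E\}$. A *signed set* is a subset $X\subseteq\pm E$ containing no pair $\{e,\bar e\}$. We identify it with a vector in $\{+,0,-\}^E$ and write $X^0=\{e:X_e=0\}$. The composition $X\circ Y$ agrees with $Y$ on $X^0$ and with $X$ elsewhere. We put $\operatorname{sep}(X,Y)=\{e: X_e=-Y_e\ne0\}$.

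A family $\mathcal L$ of signed sets is the set of covectors $\mathcal L(\mathcal M)$ of an oriented matroid if:

- **(V1)** $\varnothing\in\mathcal L$.
- **(V2)** $-X\in\mathcal L$ for all $X\in\mathcal L$.
- **(V3)** $X\circ Y\in\mathcal L$ for all $X,Y\in\mathcal L$.
- **(V4)** For $X,Y\in\mathcal L$ and $e\in\operatorname{sep}(X,Y)$, some $Z\in\mathcal L$ has $Z_e=0$ and agrees with $X\circ Y$ outside $\operatorname{sep}(X,Y)$.

The maximal covectors are the *topes*. We call $\mathcal M$ *representable over $K\subseteq\mathbb R$* if its covectors are the sign vectors taken on $\mathbb R^d$ by linear forms with coefficients in $K$. When no field is named, $K=\mathbb R$.

The covectors of the restriction $\mathcal M|F$ are the restrictions of covectors to $F$. Those of the contraction $\mathcal M/F$ are the covectors vanishing on $F$.

The sets $X^0$ are the flats of the underlying matroid. The words *independent*, *circuit*, *connected*, and *simple* refer to this matroid. If $C$ is a circuit, we also call $\mathcal M|C$ a circuit. After reorientation, its covectors are $\varnothing$ and the sign vectors having both a positive and a negative entry. Thus exactly two vectors in $\{+,-\}^C$ are not restrictions of topes. These are the signed circuits on $C$, and the signed circuits determine $\mathcal M$.

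### 2.2. Combinatorial codes

Given finitely many sets $U_a$ in an ambient set $B\subseteq\mathbb R^d$, let $s(x)=\{a:x\in U_a\}$. The code they *realize* is $\{s(x):x\in B\}$. We write $U_\sigma=\bigcap_{a\in\sigma}U_a$, with $U_\varnothing=B$. A code is:

- *convex* if $B$ and the $U_a$ can be chosen convex and open, in which case the least possible $d$ is its *minimal embedding dimension*;
- *polytope convex* if they can be chosen to be interiors of polytopes;
- *closed convex* if the $U_a$ can be chosen convex and closed;
- a *good cover code* if the $U_a$ can be chosen open, with $U_\sigma$ empty or contractible for all $\sigma\neq\varnothing$.

The nerve lemma says that the union of a finite good cover, or of finitely many closed convex sets, is homotopy equivalent to its nerve.

We use two standard facts about convex sets. First, if $U$ is convex and open, and $V$ is a convex open set or an affine subspace, then

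$$U\cap V\ne\varnothing\quad\Longrightarrow\quad \overline U\cap\overline V=\overline{U\cap V}.\tag{1}$$

Second, an open convex cone $U$ satisfies $U+\overline U\subseteq U$.

### 2.3. Models of oriented matroids

To pass to minors, we slightly weaken the notion of a realization.

**Definition 2.1.** A *model* of $\mathcal M$ is a family of convex sets $(U_a)_{a\in\pm E}$ in a finite-dimensional real affine space, either all open or all compact, such that $s(x)$ is a covector for every point $x$ and every tope occurs as some $s(x)$.

For a tope $T$, the convex set $U_T=\{x:s(x)=T\}$ is a *tope region*. A *separator* for $e\in E$ is an affine function $\ell_e$ which is positive on $U_e$ and negative on $U_{\bar e}$. We put $\ell_{\bar e}=-\ell_e$.

Every open convex realization of $\mathcal L(\mathcal M)$ is a model. Separators exist because $U_e$ and $U_{\bar e}$ are disjoint. Whenever a model is given, we fix an arbitrary choice of separators, and write $H_I$ for the common zero set of the $\ell_e$ with $e\in I$. Linear dependence of separators always means linear dependence as affine functions.

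**Lemma 2.2.** *Fix a model of $\mathcal M$.*

*(i) For $F\subseteq E$, the sets $U_a$ with $a\in\pm F$ form a model of $\mathcal M|F$.*

*(ii) If $I$ is independent, then the linear parts of $(\ell_e)_{e\in I}$ are linearly independent, and the sets $U_a\cap H_I$ with $a\in\pm(E\setminus I)$ form a model of $\mathcal M/I$ in $H_I$.*

*In both cases separators restrict to separators.*

*Proof.* Only (ii) needs an argument. By induction, it suffices to show for a non-loop $e$ that $\ell_e$ is nonconstant and that $H_e$ carries a model of $\mathcal M/e$.

If $x\in H_e$, then $s(x)_e=0$, so $s(x)$ is a covector of $\mathcal M/e$. Let $Y$ be a tope of $\mathcal M/e$ and $T$ a tope of $\mathcal M$. The topes $Y\circ T$ and $Y\circ(-T)$ have opposite signs at $e$. Hence $\ell_e$ takes both signs on the convex set $U_Y$, and it vanishes at some $z\in U_Y$. Since $Y$ is maximal, $s(z)=Y$. ∎

## 3. Elimination and good covers

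Axioms (V2) and (V3) imply the *face symmetry* axiom of [BCK]:

- **(FS)** $X\circ(-Y)\in\mathscr C$ for all $X,Y\in\mathscr C$.

In turn (FS) implies (V3), because $X\circ Y=X\circ(-(X\circ(-Y)))$. We work with (FS), since it is needed in Section 6. The next proof combines the local obstruction argument of [GI, C+] with a parity count.

**Proposition 3.1.** *Let $\mathscr C$ be a family of signed sets satisfying (FS). Suppose that $\mathscr C$ is convex, or that it contains $\varnothing$ and is a good cover code or a closed convex code. Then $\mathscr C$ satisfies (V4).*

*Proof.* Let $X,Y\in\mathscr C$ and $e\in\operatorname{sep}(X,Y)$. Replacing $X,Y$ by $X\circ Y$ and $Y\circ X$, we may assume $X^0=Y^0$. Put $\sigma=X\cap Y$ and $F=X^0\cup\{e\}$. We need a codeword which contains $\sigma$ and vanishes on $F$.

If $\sigma=\varnothing\in\mathscr C$, take the empty codeword. Otherwise, fix a realization of the given kind. Then $U_\sigma$ is contractible. If the required codeword does not exist, the sets $U_\sigma\cap U_a$ with $a\in\pm F$ cover $U_\sigma$. Their nerve $N$ is then contractible, so it has Euler characteristic $1$.

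Let $\tau$ be a face of $N$, so that $\sigma\cup\tau\subseteq W$ for some $W\in\mathscr C$. The codewords $X\circ(-W)$ and $Y\circ(-W)$ contain $\sigma$, agree with $-W$ on $X^0$, and have opposite signs at $e$. One of them therefore contains $-\tau$, and $-\tau$ is a face of $N$.

No nonempty signed set equals its negative. So $N$ has an even number of faces in each dimension, and its Euler characteristic is even, a contradiction. ∎

*Proof of Theorem 1(a).* One direction is Proposition 3.1. For the other, adjoin to $\mathcal M$ an antiparallel copy of each element, obtaining $\mathcal M'$. Then $\mathcal L(\mathcal M)=\mathsf L^+\mathcal M'$, and $\mathsf L^+$ of any oriented matroid is a good cover code [KLR, Proposition 3.3]. ∎

## 4. Rigidity of convex realizations

By Lemma 2.2, independent sets have independent separators. We must show that circuits have dependent separators. We first show that in rank two, opposite sets have to touch. We then find two patterns of touching which force a linear dependence. Finally, we locate these patterns in minors of $\mathcal M$.

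### 4.1. Opposite sets touch

A simple oriented matroid of rank two on $n\geq 3$ elements comes from $n$ lines through the origin of the plane. Label $\pm E$ by $\mathbb Z/2n$, following the cyclic order of the normal vectors, so that $\bar i=i+n$. The nonempty covectors are the cyclic intervals of length $n-1$ or $n$. Every model therefore satisfies

$$U_i\cap U_k\subseteq U_j\subseteq U_i\cup U_k\qquad\text{whenever } i<j<k<i+n.\tag{2}$$

The tope regions are $G_i=U_i\cap U_{i+n-1}$. By (1), the closures $\overline{U_i}$ also satisfy (2), and $\overline{G_i}=\overline{U_i}\cap\overline{U_{i+n-1}}$.

For $n=3$ and compact sets, the following lemma recovers [CGIK, Lemma 2.9]. Our extremal argument is in the spirit of theirs.

**Lemma 4.1.** *Fix a model of a simple oriented matroid of rank two on $n\in\{3,4\}$ elements.*

*(i) The convex hull of three points taken from $G_i$, $G_{i+n-1}$, and $G_{i+2n-2}$ meets every $G_j$. The same holds for the closures of these regions.*

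*(ii) Let $Q$ be a convex set meeting every $G_j$. If $n=3$, then $Q$ meets $\overline{U_i}\cap\overline{U_j}$ for all $i,j$. If $n=4$, then $Q$ meets $\bigcap_i\overline{U_i}$.*

*Proof.* (i) Let $p\in G_i$ and $q\in G_k$, and suppose $i<j<k<i+n$. The segment $[p,q]$ lies in $U_k$, and $U_k\subseteq U_j\cup U_{j+n-1}$ by (2). Moreover, $p\in U_j$ and $q\in U_{j+n-1}$. Since the segment is connected, it meets $U_j\cap U_{j+n-1}=G_j$.

The cyclic gaps between our three indices are $n-1$, $n-1$, and $2$, all less than $n$. So the three sides of the triangle together meet every $G_j$. The same proof works for closures.

(ii) Consider the compact convex subsets of $Q$ which meet every $\overline{G_j}$. There is such a set, namely the hull of one point from each $Q\cap G_j$. By compactness and Zorn's lemma there is a minimal one, $P$. Choose $p_j\in P\cap\overline{G_j}$. By (i) and minimality,

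$$P=\operatorname{conv}(p_i,\ p_{i+n-1},\ p_{i+2n-2})\qquad\text{for every } i.\tag{3}$$

Suppose $\dim P\le1$. Each of $\overline{U_0}$, $\overline{U_{n-1}}$, $\overline{U_{2n-2}}$ contains two of the collinear points $p_0,p_{n-1},p_{2n-2}$. Each therefore contains the middle point. By (2), this point lies in every $\overline{U_j}$, and we are done.

Otherwise $P$ is a triangle, and each triple in (3) is its vertex set. If $n=4$, comparing the triples for $i$ and $i+3$ gives $p_i=p_{i+9}=p_{i+1}$ for all $i$, which is impossible. If $n=3$, each $\overline{U_i}$ contains the two distinct vertices $p_i$ and $p_{i-2}$. Any two of the closures thus share a vertex of $P$. ∎

### 4.2. Touching forces linear dependence

**Lemma 4.2.** *Fix an open model of a three-element circuit. Let $y,y'$ be points with $s(y')=-s(y)\neq\varnothing$, and suppose that one of the following holds:*

*(a) $s(y)$ is a tope, and the segment $[y,y']$ meets $\bigcap_a\overline{U_a}$;*

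*(b) $y,y'\in\overline{U_g}\cap\overline{U_{\bar g}}$ for some element $g$.*

*Then the three separators are linearly dependent.*

*Proof.* Label the sets by $\mathbb Z/6$ as above. In case (a) we may assume $s(y)=\{0,1,2\}$, and we choose $m\in[y,y']$ lying in all six closures.

In case (b) we may assume $\{g,\bar g\}=\{0,3\}$. Since $\ell_0$ vanishes at $y$ and $y'$, we may also assume $s(y)=\{1,2\}$ and $s(y')=\{4,5\}$. The segment $[y,y']$ lies in $\overline{U_3}$ and in $\overline{U_0}\subseteq\overline{U_1}\cup\overline{U_5}$. By connectedness it contains a point $m\in\overline{U_1}\cap\overline{U_3}\cap\overline{U_5}$. By (2), this point lies in all six closures.

In both cases every separator vanishes at $m$, so $m\ne y,y'$. Take $m$ as the origin. Since $0\in\overline{U_i}$, a point $x$ lies in the open convex cone $\bigcup_{t>0}tU_i$ if and only if $\varepsilon x\in U_i$ for all small $\varepsilon>0$. These cones therefore form a model with the same separators.

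We may thus assume that the $U_i$ are cones and the $\ell_i$ are linear forms. The codewords of $y$ and $y'$ are unchanged, and $s(-y)=-s(y)$.

**Case (a).** Here $y\in U_0\cap U_1\cap U_2$ and $-y\in U_3\cap U_4\cap U_5$. On $H=\ker\ell_1$, the only possible codewords are $\varnothing$, $\{5,0\}$, and $\{2,3\}$. Put

$$P=H\cap U_0=H\cap U_5,\qquad P'=H\cap U_2=H\cap U_3,\qquad G=H\cap\overline{U_1}.$$

The sets $P$ and $P'$ are nonempty by Lemma 2.2. From $\overline{U_1}\subseteq\overline{U_0}\cup\overline{U_2}$ and (1), we get

$$G\subseteq\overline P\cup\overline{P'}.\tag{4}$$

We claim that $G$ contains $\overline P\setminus P$. Let $w$ be in this set and let $t>0$. Then $w+ty\in\overline{U_0}+U_0\subseteq U_0$. Also $w+ty\notin U_5$, since otherwise adding $-ty\in U_5$ would give $w\in H\cap U_5=P$. As $U_0\subseteq U_5\cup U_1$, we have $w+ty\in U_1$. Letting $t\to0$ gives $w\in G$. Using $U_2,U_3$ in place of $U_0,U_5$ shows that $G$ also contains $\overline{P'}\setminus P'$.

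Suppose that the separators are independent. Then $\pi=(\ell_0,\ell_5)$ maps $H$ onto $\mathbb R^2$. It sends $P$ into the open positive quadrant and $P'$ into the open negative quadrant. Choose $u\in H$ with $\pi(u)=(1,-1)$. The line in direction $u$ through a point of $P$ meets $P$ in a bounded open interval, whose endpoints lie in $G$. Since $G$ is convex, $P\subseteq G$. Likewise $P'\subseteq G$.

Since $P$ and $P'$ are open in $H$, we can choose $p\in P$ and $p'\in P'$ with $\pi(p),\pi(p')$ linearly independent. The segment $[\pi(p),\pi(p')]$ avoids the origin, so it leaves the union of the two closed quadrants. But $[p,p']\subseteq G$, which contradicts (4).

**Case (b).** Here $y\in U_1\cap U_2$, $-y\in U_4\cap U_5$, and $\pm y\in\overline{U_0}$. Rescale so that $\ell_1(y)=\ell_2(y)=1$.

The cone $U_0$ is invariant under translation by $\mathbb Ry$. Hence for $x\in\partial U_0$, the line $\Lambda=x+\mathbb Ry$ lies in $\partial U_0$, and so it misses $U_0$ and $U_3$. The only possible codewords on $\Lambda$ are $\varnothing$, $\{1,2\}$, and $\{4,5\}$. Thus

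$$\Lambda\cap U_1=\Lambda\cap U_2,\qquad \Lambda\cap U_4=\Lambda\cap U_5.$$

For large $t$, these two sets contain $x+ty$ and $x-ty$ respectively. Since $\Lambda\subseteq\overline{U_0}\subseteq\overline{U_1}\cup\overline{U_5}$, some $z\in\Lambda$ lies in $\overline{U_1}\cap\overline{U_5}$. By (1) and the displayed equalities, $z$ also lies in $\overline{U_2}\cap\overline{U_4}$. Hence $\ell_1(z)=\ell_2(z)=0$. Since $x-z\in\mathbb Ry$, we get $\ell_1(x)=\ell_2(x)$.

We have shown that $\partial U_0$ lies in $\ker(\ell_1-\ell_2)$, which is a hyperplane by Lemma 2.2. The nonempty open set $U_0$ meets one of its two open half-spaces. That half-space is connected and misses $\partial U_0$, so it is contained in $U_0$. The form $\ell_0$ is positive on it, and is therefore a multiple of $\ell_1-\ell_2$. ∎

### 4.3. Separators form a representation

**Proposition 4.3.** *Fix an open model of a simple oriented matroid $\mathcal M$. If a circuit $C$ is not a connected component of $\mathcal M$, then $(\ell_e)_{e\in C}$ is linearly dependent.*

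*Proof.* **Reduction to corank two.** Since $C$ is not a component, some circuit $D\ne C$ meets $C$. Choose $D$ so that $S=D\setminus C$ is minimal under inclusion.

The set $S$ is a circuit of $\mathcal M/C$. Indeed, it is dependent there, so it contains a circuit $D_0\setminus C$ of $\mathcal M/C$, where $D_0$ is a circuit of $\mathcal M$. The circuit $D_0$ meets $C$, since otherwise $D_0\subsetneq D$. Minimality gives $D_0\setminus C=S$.

Thus $\mathcal N=\mathcal M|(C\cup S)$ has rank $|C|+|S|-2$. It is connected, being the union of two intersecting circuits. Its dual is connected of rank two, so the dual has at least three parallel classes. We call these simply *classes*. The circuits of $\mathcal N$ are the complements of the classes. In particular, $S$ is a class.

**Reduction to a small minor.** Let $R\subseteq C\cup S$ meet $S$, and suppose that $\Delta=R\cap C$ has three elements. Put $I=C\setminus R$ and $J=S\setminus R$. Since $R$ meets at least two classes, $I\cup J$ is independent. The circuits of $\mathcal N'=\mathcal N/(I\cup J)$ are the complements in $R$ of the classes which meet $R$.

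By Lemma 2.2, $H_{I\cup J}$ carries a model of $\mathcal N'$. The larger space $H_I$ carries a model of the three-element circuit $(\mathcal M|C)/I$ on $\Delta$.

Suppose we find points $y,y'$ satisfying the hypotheses of Lemma 4.2 for the sets indexed by $\pm\Delta$ in $H_{I\cup J}$. The same points satisfy these hypotheses in $H_I$, because their codewords are unchanged and the closures only grow. Then a nontrivial combination of $(\ell_e)_{e\in\Delta}$ vanishes on $H_I$. It is therefore a combination of $(\ell_e)_{e\in I}$, which gives the required dependence.

In Cases 1 and 2 we choose $R$ and find such points, working inside $H_{I\cup J}$.

**Case 1: there are at least four classes.** Let $R=\Delta\cup\{d\}$, where $d\in S$ and the elements of $\Delta$ come from three distinct other classes. Then $\mathcal N'$ is simple of rank two on four elements. By Lemma 4.1, there is a triangle $Q$ meeting every tope region, and $Q$ contains a point $m$ lying in all eight closures. All four separators vanish at $m$.

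Let $Y$ be a covector of $\mathcal N'$ with $Y^0=\{d\}$. Both $Y\cup\{d\}$ and $Y\cup\{\bar d\}$ are topes, so the convex set $Q\cap U_Y$ contains a point $y$ with $\ell_d(y)=0$. Similarly, $Q\cap U_{-Y}$ contains a point $y'$ with $\ell_d(y')=0$.

The function $\ell_d$ is nonconstant on $Q$, so its zeros $y,m,y'$ are collinear. For $e\in\Delta$, the function $\ell_e$ has opposite signs at $y$ and $y'$ and vanishes at $m$. Hence $m\in[y,y']$, and condition (a) holds.

**Case 2: there are three classes $S,S',S''$, and $|S|\ge2$.** As $\mathcal M$ is simple, $C=S'\cup S''$ has at least three elements. We may therefore assume $|S'|\ge2$. Let $R$ consist of five elements $a,b\in S'$, $g\in S''$, and $c,d\in S$. The circuits of $\mathcal N'$ are

$$\Delta=\{a,b,g\},\qquad \{c,d,g\},\qquad\{a,b,c,d\}.$$

The set $\{c,d,g\}$ is a flat, so it equals $Y^0$ for a covector $Y$. For every tope $T$ of $\mathcal N'$, the composition $Y\circ T$ is a tope. Hence $U_Y$ meets every tope region of the model of the circuit $\{c,d,g\}$.

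Lemma 4.1(ii), applied to that model with $Q=U_Y$, gives a point $y\in U_Y\cap\overline{U_g}\cap\overline{U_{\bar g}}$. In the same way we obtain $y'\in U_{-Y}\cap\overline{U_g}\cap\overline{U_{\bar g}}$. On $\Delta$, the codewords of these points are $Y$ and $-Y$. So condition (b) holds.

**Case 3: there are three classes $S,S',S''$, and $S=\{f\}$.** The sets $S'\cup\{f\}$ and $S''\cup\{f\}$ are circuits, so simplicity gives $|S'|,|S''|\ge2$. Case 2 applies to both circuits, with $S''$ or $S'$ in the role of $S$. It gives a linear dependence on each. All coefficients are nonzero, since proper subsets of a circuit have independent separators. Eliminating $\ell_f$ gives a nontrivial dependence on $S'\cup S''=C$. ∎

We can now prove the rigidity theorem, in a slightly stronger form.

**Theorem 2.** *Let $\mathcal M$ be simple, with no circuit as a connected component. In any open model of $\mathcal M$, any separators have a common zero, and their sign vectors are exactly the covectors of $\mathcal M$.*

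*Proof.* By Lemma 2.2, the separators of a basis are independent and have a common zero. By Proposition 4.3, applied to fundamental circuits, they span all the other separators. Taking the common zero as the origin, we obtain linear forms which represent an oriented matroid $\mathcal M'$.

The same two results show that $\mathcal M'$ and $\mathcal M$ have the same underlying matroid. Every tope $T$ of $\mathcal M$ is a tope of $\mathcal M'$, since the separators have sign vector $T$ on $U_T$. On each circuit, the two full sign vectors missed by the topes of $\mathcal M'$ must then be the two missed by the topes of $\mathcal M$. The signed circuits agree, so $\mathcal M'=\mathcal M$. ∎

### 4.4. Circuits are not rigid

Write $[t]_+=\max(t,0)$.

**Example 4.4.** Let $n\ge3$ and read indices modulo $n$. Inside $B=\{x\in\mathbb R^n:\sum x_i<0\}$, take the convex open sets

$$U_i=\{x_i>0,\ x_i>2x_{i+1}\},\qquad U_{\bar i}=\{x_{i+1}>0,\ x_i<2x_{i+1}\}.$$

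Then $s(x)_i$ is the sign of $y_i-2y_{i+1}$, where $y_i=[x_i]_+$. The vector $y$ ranges over all nonnegative vectors with at least one zero coordinate.

If the differences $y_i-2y_{i+1}$ are all nonnegative, or all nonpositive, that zero propagates around the cycle and $y=0$. Conversely, a sign vector with both signs has a cyclic block $+,0,\dots,0,-$, possibly without zeros, in some positions $j-1,\dots,k$. Put $y_j=\dots=y_k=0$. The remaining coordinates form a path, and we can choose positive values along it to obtain the remaining signs.

These sets thus realize the covectors of an $n$-element circuit. However, the separators $x_i-2x_{i+1}$ are linearly independent. Taking products with hyperplane arrangements shows that the conclusion of Theorem 2 fails for every simple representable oriented matroid with a circuit as a component.

## 5. Representability, fields, and complexity

An oriented matroid is representable over $K$ if and only if every component of its simplification is. By Lemma 2.2, a model restricts to each of these components. A component which is a circuit is representable over $\mathbb Q$, and Theorem 2 applies to all the others.

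*Proof of Theorem 1(b).* If $\mathscr C$ is convex, then $\mathscr C=\mathcal L(\mathcal M)$ by Proposition 3.1. By the preceding paragraph, $\mathcal M$ is representable.

Conversely, if $\mathcal M$ is representable of rank $r$, the open half-spaces of a representation realize $\mathcal L(\mathcal M)$ in $\mathbb R^r$. Applying Lemma 2.2 to a basis shows that no smaller dimension is possible. ∎

*Proof of Theorem 1(c).* If $\mathscr C$ is closed convex, then again $\mathscr C=\mathcal L(\mathcal M)$. Intersecting a realization with a large closed ball gives a compact model. If some circuit had at least three elements, Lemma 2.2 would give a compact model of a three-element circuit. By Lemma 4.1(ii), two opposite sets would then intersect, which is impossible.

Conversely, if all circuits have at most two elements, the simplification has no circuits. Realize it by the sets $\{x_i\ge1\}$ and $\{x_i\le-1\}$. Repeat or exchange these sets for parallel elements, and use empty sets for loops. ∎

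*Proof of Theorem 3.* Given a representation over $K$, intersect its open half-spaces with the cube $(-1,1)^d$.

Conversely, take a realization by interiors of polytopes with vertices in $K^d$, and let $e$ be a non-loop. Consider the affine functions which are nonnegative at the vertices of $\overline{U_e}$ and nonpositive at those of $\overline{U_{\bar e}}$. They form a nonzero polyhedral cone defined over $K$. This cone has a nonzero element with coefficients in $K$, and such an element is a separator. With these separators, Theorem 2 represents over $K$ every component of the simplification which is not a circuit. So $\mathcal M$ is representable over $K$.

Perles found nine points in the plane whose matroid is representable over $\mathbb Q(\sqrt5)$ but not over $\mathbb Q$; see [Z]. The covectors of their oriented matroid form the required code on 18 neurons. ∎

Write $\mathscr D\le\mathscr C$ when $\mathscr D$ is a minor of $\mathscr C$, that is, when it is obtained by taking trunks and images under code morphisms [J]. Let $\mathcal F$ be a family of sets which contains $\varnothing$ and is closed under finite intersections. If $\mathscr C$ has a realization with all sets, including the ambient one, in $\mathcal F$, then so does every minor of $\mathscr C$ [KLR, Proposition 3.1]. Applying this to the interiors of polytopes with vertices in $K^d$, and using Theorem 3, gives the following.

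**Corollary 5.1.** *If $\mathcal L(\mathcal N)\le\mathcal L(\mathcal M)$ and $\mathcal M$ is representable over a subfield $K$ of $\mathbb R$, then so is $\mathcal N$.*

Deciding convexity of a code is $\exists\mathbb R$-hard [KLR]. On our class of codes we obtain a matching upper bound, although the dimension is not prescribed.

**Corollary 5.2.** *For codes of signed sets satisfying (V1)–(V3), given as lists of codewords, deciding convexity is $\exists\mathbb R$-complete.*

*Proof.* Representability in rank three is $\exists\mathbb R$-hard [M, S], and in that rank the covectors can be listed in polynomial time. Hardness follows from Theorem 1(b).

For membership, first check (V4) in polynomial time. If it holds, then $\mathscr C=\mathcal L(\mathcal M)$, and the rank $r$ is the length of a longest chain of codewords. Ask for vectors $v_e,x_X\in\mathbb R^r$ such that $\langle v_e,x_X\rangle$ has sign $X_e$ for all $e\in E$ and $X\in\mathscr C$.

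These vectors exist if $\mathcal M$ is representable. If they exist, $\mathcal M$ is a quotient of the oriented matroid of the $v_e$, which has rank at most $r$. A quotient of equal rank is the same oriented matroid [BLSWZ, Section 7.7], so $\mathcal M$ is representable. ∎

## 6. Complexes of oriented matroids

A *COM* is a nonempty family $\mathscr C$ of signed sets satisfying (FS) and (V4). It is *realizable* if it is the set of sign vectors taken by some affine functions on a convex open set.

For $X\in\mathscr C$, the restrictions of all codewords to $X^0$ are the covectors of an oriented matroid $\mathcal M_X$ [BCK, Lemma 4]. We call $\mathcal M_X$ a *face*, and a *maximal face* if $X$ is a minimal codeword.

### 6.1. When convexity implies realizability

*Proof of Theorem 4, first assertion.* A realizable COM is clearly convex. Conversely, fix a convex realization in $B$, choose separators, and let $t(x)$ be their sign vector at $x$. Then $s(x)\subseteq t(x)$. For a minimal codeword $X$, the sets indexed by $\pm X^0$ form a model of $\mathcal M_X$. By Theorem 2, their separators represent $\mathcal M_X$.

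Given $x\in B$, choose a minimal codeword $X\subseteq s(x)$. Then $t(x)$ contains $X$ and agrees on $X^0$ with some codeword $Y$. Hence $t(x)=X\circ Y\in\mathscr C$.

Given $Y\in\mathscr C$, choose a minimal codeword $X\subseteq Y$. By composition, $U_X$ meets every tope region of $\mathcal M_X$. The separators of a basis of $\mathcal M_X$ therefore map $U_X$ onto a convex set meeting every open orthant. Such a set contains the origin. So all separators indexed by $X^0$ vanish at some point of the open set $U_X$. Every covector of $\mathcal M_X$ occurs as their sign vector near that point, and thus $t$ takes the value $Y$ in $B$. ∎

### 6.2. A convex COM which is not realizable

We use Example 4.4 to make three nonconcurrent lines behave as if they were concurrent. As in the classical constructions of nonstretchable pseudoline arrangements, this lets us violate Desargues' theorem.

*Proof of Theorem 4, second assertion.* Work in the plane $x_1+x_2+x_3=-1$, with ambient set $B=\{x_1,x_2,x_3<10\}$. Throughout, $\{i,j,k\}=\{1,2,3\}$. Put

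$$Z=\{x_1,x_2,x_3\le0\},\qquad W_i=\{x\in B:x_j,x_k\le0\}.$$

**The lines.** For a small $\delta>0$, define the affine functions $x_4=1$ and $x_5=1+\delta(100x_1-x_2-98)$. The ten lines $L_{ab}=\{x_a=x_b\}$ and ten points $p_{abc}=\{x_a=x_b=x_c\}$, indexed by subsets of $\{1,\dots,5\}$, form a Desargues configuration.

The points $p_{ij4}$ are the permutations of $(1,1,-3)$. Each $p_{ij5}$ is close to, but different from, $p_{ij4}$. Also,

$$p_{145}=(1,2,-4),\qquad p_{245}=\left(\tfrac{99}{100},1,-\tfrac{299}{100}\right),\qquad p_{345}=\left(\tfrac{96}{101},-\tfrac{298}{101},1\right).$$

These nine points lie in $B$, and each has two positive coordinates.

Say that $L_{i4}$ and $L_{i5}$ have *type $i$*, and that $L_{45}$ has type $1$. Along a line of type $i$ we have $x_i>0$ throughout $\overline B$, so the line misses $Z$, $W_j$, and $W_k$. It crosses $W_i$ in a chord from the side $x_j=0$ to the side $x_k=0$. Chords of the same type are disjoint, because $p_{i45}\notin W_i$.

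Now replace $L_{12}$ by $\{x_1=\gamma x_2\}$, where $\gamma\ne1$ is close to $1$. Move $p_{124}$ and $p_{125}$ to nearby points of this line. For $a=4,5$, redraw $L_{ia}$ through $p_{ija}$ and $p_{ika}$. Let $p_{i45}=L_{i4}\cap L_{i5}$, and redraw $L_{45}$ through $p_{145}$ and $p_{245}$. The properties in the previous paragraph persist.

The lines $L_{12},L_{23},L_{13}$ are no longer concurrent. By Desargues' theorem, applied to the triangles $(p_{ij4})$ and $(p_{ij5})$, the three points $p_{i45}$ are not collinear. Hence $L_{34},L_{35},L_{45}$ bound a small triangle in $B$.

**The code.** The ground set consists of the ten pairs $ab$. For the seven lines which have a type, use their open half-planes in $B$. For $12$, $23$, and $13$, use the subsets of $B$ on which

$$[x_1]_+-\gamma[x_2]_+,\qquad [x_2]_+-[x_3]_+,\qquad [x_3]_+-[x_1]_+$$

are positive or negative. These are convex and open, as in Example 4.4. The sign of $ij$ is zero on $W_k$, and elsewhere it records the side of $L_{ij}$. Let $\mathscr C$ be the resulting code.

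**Claim 1: $\mathscr C$ is a COM with simple faces.** By Proposition 3.1, it is a COM if it satisfies (FS). Let $X=s(x)$. We show that the restriction of $\mathscr C$ to $X^0$ is a simple oriented matroid, and that each of its covectors comes from a codeword containing $X$. This implies (FS).

If $x\in Z$, then $X^0=\{12,23,13\}$. As in Example 4.4, the restriction is a three-element circuit. All its covectors occur arbitrarily close to $Z$, where the other signs are constant.

Suppose $x_i$ is the only positive coordinate of $x$. Then $X^0$ consists of $jk$ and at most one line of type $i$. The chord, or the region of $W_i\setminus Z$ cut out by the chords, which contains $x$ has constant codeword $X$. It reaches both sides $x_j=0$ and $x_k=0$, and crossing these sides gives the two nonzero signs of $jk$. Hence every sign vector on $X^0$ comes from a codeword containing $X$.

Finally, suppose $x_i,x_j>0$. Then $X^0$ indexes a pencil of distinct lines through $x$, each equal to $L_{ij}$ or of type $i$ or $j$. Outside $W_k$, the signs on $X^0$ are those of this pencil. On $W_k$ they are constant, and equal the signs of the pencil at a point of $L_{ij}\cap W_k$. So the restriction is the oriented matroid of the pencil, and all its covectors occur near $x$.

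**Claim 2: $\mathscr C$ is not realizable.** Suppose affine functions $\lambda_{ab}$ realize it on a convex open set. For each triple $abc\neq345$, the proof of Claim 1 shows that $\mathscr C$ restricts to a three-element circuit on $\{ab,ac,bc\}$. The three corresponding functions are pairwise independent. They have a common zero in the open set but omit some sign vectors, so they are dependent.

Each of the triples

$$\{14,24,34\},\qquad\{15,25,35\},\qquad\{14,24,45\},\qquad\{34,35,45\}$$

bounds a triangle in $B$, and so has seven sign vectors without zeros. Three dependent functions have at most six. These four triples are therefore independent.

Rescale, allowing changes of sign, so that $\lambda_{12}+\lambda_{23}=\lambda_{13}$. Substitute for each $\lambda_{ij}$ its expression in $\lambda_{i4}$ and $\lambda_{j4}$. Independence of $\lambda_{14},\lambda_{24},\lambda_{34}$ shows that, after rescaling these three functions, $\lambda_{ij}=\lambda_{i4}-\lambda_{j4}$ for $i<j$. In the same way we arrange $\lambda_{ij}=\lambda_{i5}-\lambda_{j5}$. So the nonzero function $\mu=\lambda_{i4}-\lambda_{i5}$ does not depend on $i$.

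Now $\lambda_{45}$ lies in both $\operatorname{span}(\lambda_{14},\mu)$ and $\operatorname{span}(\lambda_{24},\mu)$. These planes are distinct, because $\{14,24,45\}$ is independent. Thus $\lambda_{45}$ is a multiple of $\mu=\lambda_{34}-\lambda_{35}$, contradicting the independence of $\{34,35,45\}$. ∎

## 7. Open questions

### 7.1. One-sided codes

The code $\mathsf L^+\mathcal M$ is convex whenever $\mathcal M$ is acyclic. If every element has an antiparallel copy, Theorem 1 shows that it is convex only when $\mathcal M$ is representable.

**Question 7.1.** Suppose that $\mathsf L^+\mathcal M'$ is convex for every reorientation $\mathcal M'$ of $\mathcal M$. Must $\mathcal M$ be representable?

### 7.2. Rigidity inside an oriented matroid

A relation $\mathcal L(\mathcal N)\le\mathcal L(\mathcal M)$ realizes $\mathcal N$ by intersections of pseudo-half-spaces of $\mathcal M$. Our proof of Lemma 4.1 uses straight triangles, and does not carry over directly when $\mathcal M$ is not representable.

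**Question 7.2.** Let $\mathcal N$ be simple and connected. Does $\mathcal L(\mathcal N)\le\mathcal L(\mathcal M)$ imply that $\mathcal N$ is a restriction of an iterated lexicographic extension of $\mathcal M$?
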